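\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\tA}{\tilde{\mathcal{A}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rm}{R_{\max}}
\DeclareMathOperator{\lse}{LSE}

\title{Why Does MCTS Self-Play Converge?\\ A Short Proof by Counting Visits}
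\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model can guide Monte-Carlo Tree Search (MCTS) in a deterministic turn-based zero-sum game by pruning actions and scoring leaves. Guo, Liu, Zhang and Wang (2024) bound the error of the resulting value estimate by $\tilde\cO(|\tA|/\sqrt N+\epsilon_{\rm pruner}+\epsilon_{\rm critic})$, where $N$ is the number of simulations and $\tA$ is the pruned action set. Their proof passes polynomial tail bounds up the tree by means of a theorem on non-stationary bandits. We give a short, self-contained proof that needs no such theorem. It consists of a telescoping identity, a deterministic count of suboptimal moves, one application of Hoeffding's inequality, and a variance computation. It allows all positive exploration constants and tied optimal actions, and it yields an explicit leading constant. The final guarantee of Guo et al.\ is proved in full, for the expected absolute error. Their estimation theorem is proved with one necessary correction: the critic must be compared with the value of the pruned game.
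\end{abstract}

\section{Introduction}

Large language models (LLMs) suggest plausible moves and assess positions, but they look ahead unreliably. Monte-Carlo Tree Search (MCTS) \citep{kocsis,coulom} looks ahead systematically, but needs help when the game tree is wide or deep. \citet{guo} combine the two. An LLM restricts the search to a small action set $\tA$ and evaluates the leaves, and MCTS with a polynomial exploration bonus plays both sides. Their main theorem says that, apart from the error due to the LLM, $N$ simulations estimate the value of the root to within $\cO(|\tA|/\sqrt N)$.

The obstacle to proving this is that the returns seen at a node are dependent and drift over time, because the nodes below it are still learning. Guo et al.\ handle this by quoting the non-stationary bandit theorem of \citet{shah}, which turns a polynomial tail bound for the children of a node into a weaker one for the node. They apply it at every level, with tail exponents and exploration constants chosen recursively.

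In this paper we avoid studying the distribution of these returns. Suppose that, on every edge, the first $n$ \emph{immediate} rewards sum to within $L\sqrt n$ of their mean, for all $n\le N$. A deterministic induction then shows that an action with gap $\Delta>0$ is chosen at most
\begin{equation}\label{eq:idea}
\mathrm{poly}(L)+\frac{4\beta^2}{\Delta^2}\sqrt t
\end{equation}
times in $t$ visits to its node, where $\beta$ is the exploration constant. Everything that happens below the node affects only the first term. Hoeffding's inequality lets us take $L$ of order $\sqrt{\log N}$, so that term is negligible whatever the degree of the polynomial, and the induction can use very crude estimates. The error at the root is a martingale plus a weighted sum of the counts \eqref{eq:idea}, and the theorem follows with no logarithmic loss.

We make three contributions.
\begin{enumerate}
\item We prove the $\cO(|\tA|/\sqrt N)$ rate quoting only Hoeffding's inequality. The proof has no propagation of tail bounds, no schedule of exponents, and no separate treatment of the last level or of the two players.
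\item We obtain an explicit leading constant for every choice of positive exploration constants, without assuming that optimal actions are unique.
\item We show by example that the critic term in the estimation theorem of \citet{guo} needs a correction, and we prove that their final guarantee is unaffected.
\end{enumerate}

\section{Related Work}

\paragraph{MCTS with a polynomial bonus.}
\citet{shah} proved the $N^{-1/2}$ rate for a single agent, and \citet{guo} carried the argument over to games. The method has been extended to stochastic transitions \citep{dam,comer}, power-mean backups \citep{dam}, and search graphs \citep{tran}. The theorem of \citet{tran} already allows any positive exploration constant and bounds the expected absolute error. All these proofs propagate polynomial concentration from level to level, which is the step we remove. We treat only the setting of Guo et al.

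\paragraph{Sample-path arguments.}
Our ingredients have precedents. The comparison of two indices is that of \citet{auer}. Writing regret as a sum of gaps times visit counts is standard; see, for example, \citet{simchowitz}. \citet{cowan} study bandit index policies along individual sample paths. Induction over a tree on a single good event goes back at least to \citet{coquelin}, for different bonuses. Two recent analyses are closest to ours. \citet{kong} use a good event and backward induction for partially observable problems. Their argument is gap-free, uses depth-dependent bonus exponents, and gives a polynomial rate with high probability. \citet{li} combine a gap recursion, a burn-in period and induction on depth for a cost-aware single-agent search. What we add is the separation in \eqref{eq:idea}: for the fixed bonus of Guo et al., all losses of the induction go into a polylogarithmic additive term. This lets an argument of this elementary kind reach the rate $N^{-1/2}$.

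\section{Preliminary}

\subsection{Deterministic Turn-based Zero-Sum Games}

Two players alternately choose actions from a finite set $\cA$. A state is the history of play, and action $a$ leads from $s$ to $s\circ a$. Each play of $a$ at $s$ yields an independent reward, drawn from a fixed distribution on $[-\Rm,\Rm]$ with mean $\bar R(s,a)$. A discount $\gamma\in[0,1)$ is applied after each move of the min player. To treat both players at once, put
\[
(\sigma_s,\gamma_s)=
\begin{cases}
(1,1)&\text{if the max player moves at }s,\\
(-1,\gamma)&\text{if the min player moves at }s.
\end{cases}
\]
The value $V^\star$ of the game is the bounded solution of
\begin{equation}\label{eq:bellman}
\sigma_sV^\star(s)=\max_{a\in\cA}Q^\star(s,a),\qquad
Q^\star(s,a)=\sigma_s\bigl(\bar R(s,a)+\gamma_sV^\star(s\circ a)\bigr).
\end{equation}
Since a state determines who moves, this notation covers both the full-step and the half-step value functions of \citet{guo}.

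The LLM supplies a nonempty pruned action set $\tA\subseteq\cA$ and a deterministic function $\hat V$ on states, called the critic. The value $\tilde V^\star$ of the pruned game is defined by \eqref{eq:bellman} with $\tA$ in place of $\cA$.

\subsection{The Search Tree}

Fix $H\ge1$ and a root $s_0$ at which the max player moves. The search tree consists of the states reached from $s_0$ by at most $2H$ actions from $\tA$. Its leaves are at depth $2H$, and its edges are the pairs $(s,a)$ with $s$ internal and $a\in\tA$. Let $\cE(s)$ be the set of edges in the subtree rooted at $s$. For $u$ in this subtree, let $w(s,u)\in[0,1]$ be the product of the $\gamma_x$ over the nodes $x\ne u$ on the path from $s$ to $u$. Thus $w(s_0,u)=\gamma^h$ when $u$ has depth $2h$ or $2h+1$.

\section{Algorithm}\label{sec:algo}

We recall the algorithm of \citet{guo}, with the bonus exponents $\eta_1=1/4$ and $\eta_2=1/2$ of their theorem. Each level of the tree has an exploration constant, and we write $\beta_s>0$ for the one used at $s$. The algorithm runs $N$ simulations. It keeps visit counts $N(s)$ and return totals $\tilde v(s)$ and $\tilde q(s,a)$, all initially zero.

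\paragraph{Rollout.}
A simulation walks from $s_0$ to a leaf. On arriving at $s$ it increases $N(s)$ by one. If $s$ is internal, it then plays an action $a\in\tA$ that maximizes the index
\begin{equation}\label{eq:index}
\sigma_s\frac{\tilde q(s,a)}{N(s\circ a)}+\beta_s\frac{N(s)^{1/4}}{N(s\circ a)^{1/2}}.
\end{equation}
An untried action has index $+\infty$. Ties are broken by any rule based on the past.

\paragraph{Backward update.}
The return at the leaf $s$ is $\hat V(s)$. The return at an internal node $s$ of the walk is the reward just received there plus $\gamma_s$ times the return at the next node. Each return is added to $\tilde v(s)$ and, at an internal node, to $\tilde q(s,a)$ for the action $a$ played.\footnote{This is the definition of $\tilde q$ in the text of \citet[Section 4]{guo}, and the one their analysis uses. Their pseudocode differs from it by keeping only the latest immediate reward and omitting a discount.} The output is $\tilde V(s_0)=\tilde v(s_0)/N$.

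\section{Theory}

The aim is to bound $\EE|\tilde V(s_0)-V^\star(s_0)|$ under the following assumption of \citet{guo}.

\begin{assumption}[Critic]\label{asp:critic}
$\|\hat V-V^\star\|_\infty\le\varepsilon_0$.
\end{assumption}

We compare the output with the minimax value $v$ of the search tree. Set $v=\hat V$ on the leaves, and at internal nodes put
\begin{equation}\label{eq:v}
q(s,a)=\bar R(s,a)+\gamma_sv(s\circ a),\qquad
\sigma_sv(s)=\max_{a\in\tA}\sigma_sq(s,a).
\end{equation}
The \emph{gap} of an edge is $\Delta(s,a)=\sigma_s(v(s)-q(s,a))\ge0$, and the edge is \emph{suboptimal} if its gap is positive. Let $\cF$ be the set of suboptimal edges $(s,a)$ such that the path from $s_0$ to $s$ contains no suboptimal edge. Define
\[
\Gamma=\sum_{(s,a)\in\cF}w(s_0,s)\,\frac{4\beta_s^2}{\Delta(s,a)}.
\]

\begin{theorem}[Estimation Error]\label{thm:main}
For any positive exploration constants there is a constant $C$, independent of $N$, such that for all $N\ge1$,
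\begin{equation}\label{eq:rate}
\EE\bigl|\tilde V(s_0)-v(s_0)\bigr|\le\rho_N:=\frac{\Rm\sqrt{2/(1-\gamma^2)}+\Gamma}{\sqrt N}+\frac{C}{N^{3/4}}.
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\EE\bigl|\tilde V(s_0)-\tilde V^\star(s_0)\bigr|\le\gamma^H\|\hat V-\tilde V^\star\|_\infty+\rho_N.
\end{equation}
\end{theorem}
\begin{proof}
The proof occupies Appendix \ref{sec:proof}.
\end{proof}

The dependence on $|\tA|$ can be read off from $\Gamma$. Suppose that optimal actions are unique, as Guo et al.\ assume in their proof. Then $\cF$ has $|\tA|-1$ edges at each level, so
\[
\Gamma\le\frac{8|\tA|\max_s\beta_s^2}{(1-\gamma)\Delta_{\min}},
\]
where $\Delta_{\min}$ is the least gap in $\cF$. With or without ties, $\Gamma\le|\tA|$ once the exploration constants are small enough, and their theorem asks only for some choice of these constants. In both cases
\begin{equation}\label{eq:linear}
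\rho_N=\cO\bigl(|\tA|/\sqrt N\bigr)\qquad\text{as }N\to\infty.
\end{equation}
The implied constant depends only on $\Rm$, $\gamma$ and, in the first case, $\max_s\beta_s^2/\Delta_{\min}$.

\begin{remark}[Comparison with the printed statement]
Guo et al.\ print \eqref{eq:main} without the expectation and with $\varepsilon_0$ in place of $\|\hat V-\tilde V^\star\|_\infty$. Neither feature can be kept in general.

First, with a single action and fair $\pm1$ rewards, all observed rewards equal $1$ with positive probability, so no vanishing bound holds surely. Their appendix bounds the error of $\EE\tilde V(s_0)$, which is at most the expected absolute error that we bound. When rewards and tie-breaking are deterministic, our expectations can be dropped.

Second, let $\gamma>0$, $\cA=\{0,1\}$ and $\tA=\{0\}$. Let action $1$ of the max player earn $1$, and let every other move earn $0$. Then $\tilde V^\star=0$, while $V^\star=1/(1-\gamma)$ wherever the max player moves. The critic $\hat V=V^\star$ satisfies Assumption \ref{asp:critic} for every $\varepsilon_0>0$. Yet $\tilde V(s_0)-\tilde V^\star(s_0)=\gamma^H/(1-\gamma)$ for all $N$, which contradicts the printed bound. The contraction step in their proof runs over $\tA$, so what it supports is \eqref{eq:main}. The printed critic term follows from \eqref{eq:main} whenever $\tilde V^\star=V^\star$, and Corollary \ref{cor:main} below holds with $\varepsilon_0$ in every case.
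\end{remark}

\begin{remark}[The lower-order term]
The constant $C$ depends on the game, the tree and the exploration constants, and it can be very large; compare the lower bounds of \citet{coquelin} and \citet{orseau}. In general \eqref{eq:linear} cannot hold for all $N$ with a constant independent of $|\tA|$. To see this, take $H=3$, $\tA=\cA$ and $\hat V=V^\star$, and break ties in a fixed order. If all rewards are zero, the run does not depend on the exploration constants, and its first $N=|\tA|^3-1$ simulations miss some sequence of three moves of the max player. Now give reward $1$ for completing that sequence. The output is still $0$ and the value is $\gamma^2$, although $|\tA|/\sqrt N\to0$ as $|\tA|\to\infty$.
\end{remark}

It remains to account for pruning. For a function $f$ on a finite set $\cX$ and $\tau>0$, let
\[
\lse(f,\cX,\tau)=\frac1\tau\log\Bigl(\frac1{|\cX|}\sum_{x\in\cX}e^{\tau f(x)}\Bigr).
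\]

\begin{definition}[Pruner; \citealp{guo}]
For $\tau>0$, put
\[
\varepsilon_1(\tau)=\sup_s\bigl|\lse(Q^\star(s,\cdot),\cA,\tau)-\lse(Q^\star(s,\cdot),\tA,\tau)\bigr|,
\]
where $s$ ranges over the states of both players.
\end{definition}

\begin{proposition}\label{prop:prune}
Under Assumption \ref{asp:critic}, for every $\tau>0$,
\[
|v(s_0)-V^\star(s_0)|\le\gamma^H\varepsilon_0+\frac2{1-\gamma}\Bigl(\varepsilon_1(\tau)+\frac{\log|\cA|}{\tau}\Bigr).
\]
\end{proposition}
\begin{proof}
This is shown in Appendix \ref{sec:prune}.
\end{proof}

Adding \eqref{eq:rate} to the case $\tau=\sqrt N$ gives the final guarantee of Guo et al.

\begin{corollary}\label{cor:main}
Under Assumption \ref{asp:critic}, for any positive exploration constants and all $N\ge1$,
\[
\EE\bigl|\tilde V(s_0)-V^\star(s_0)\bigr|\le\gamma^H\varepsilon_0+\frac{2\varepsilon_1(\sqrt N)}{1-\gamma}+\frac{2\log|\cA|}{(1-\gamma)\sqrt N}+\rho_N.
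\]
In either case of \eqref{eq:linear}, the right side is
$\tilde\cO\bigl(\gamma^H\varepsilon_0+\varepsilon_1(\sqrt N)/(1-\gamma)+|\tA|/\sqrt N\bigr)$.
\end{corollary}

\section{Conclusion}

The rate of MCTS self-play rests on two properties of the factor $t^{1/4}$ in the bonus. It exceeds any error level $M$ after a number of visits polynomial in $M$, so the learning below a node costs only a polylogarithmic delay. Its square is $\sqrt t$, so the exploration that follows costs no more, in order of magnitude, than the noise in the rewards. Concentration is needed only for the independent immediate rewards.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi and P.~Fischer (2002).
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning} 47, 235--256.

\bibitem[C\"omer et~al.(2025)]{comer}
C.~C\"omer, J.~Bl\"uml, C.~Derstroff and K.~Kersting (2025).
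Polynomial regret concentration of UCB for non-deterministic state transitions.
arXiv:2502.06900.

\bibitem[Coquelin and Munos(2007)]{coquelin}
P.-A.~Coquelin and R.~Munos (2007).
Bandit algorithms for tree search.
In \emph{Uncertainty in Artificial Intelligence}. arXiv:cs/0703062.

\bibitem[Coulom(2006)]{coulom}
R.~Coulom (2006).
Efficient selectivity and backup operators in Monte-Carlo tree search.
In \emph{Computers and Games}.

\bibitem[Cowan and Katehakis(2015)]{cowan}
W.~Cowan and M.~N.~Katehakis (2015).
Asymptotic behavior of minimal-exploration allocation policies: almost sure, arbitrarily slow growing regret.
arXiv:1505.02865.

\bibitem[Dam et~al.(2024)]{dam}
T.~Dam, O.-A.~Maillard and E.~Kaufmann (2024).
Power mean estimation in stochastic Monte-Carlo tree search.
arXiv:2406.02235.

\bibitem[Guo et~al.(2024)]{guo}
H.~Guo, Z.~Liu, Y.~Zhang and Z.~Wang (2024).
Can large language models play games? A case study of a self-play approach.
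arXiv:2403.05632.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Kocsis and Szepesv\'ari(2006)]{kocsis}
L.~Kocsis and C.~Szepesv\'ari (2006).
Bandit based Monte-Carlo planning.
In \emph{European Conference on Machine Learning}.

\bibitem[Kong and Indelman(2026)]{kong}
D.~Kong and V.~Indelman (2026).
Finite-time analysis of MCTS in continuous POMDP planning.
arXiv:2605.07703.

\bibitem[Li et~al.(2026)]{li}
Y.~Li, H.~Liu, D.~Shao et~al.\ (2026).
Agent-UCT: upper confidence bounds applied to trees for cost-aware agentic workflow optimization.
arXiv:2607.24162.

\bibitem[Orseau and Munos(2024)]{orseau}
L.~Orseau and R.~Munos (2024).
Super-exponential regret for UCT, AlphaGo and variants.
arXiv:2405.04407.

\bibitem[Shah et~al.(2020)]{shah}
D.~Shah, Q.~Xie and Z.~Xu (2020).
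Non-asymptotic analysis of Monte Carlo tree search.
In \emph{ACM SIGMETRICS}. Full version: arXiv:1902.05213.

\bibitem[Simchowitz and Jamieson(2019)]{simchowitz}
M.~Simchowitz and K.~Jamieson (2019).
Non-asymptotic gap-dependent regret bounds for tabular MDPs.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Tran et~al.(2026)]{tran}
T.~Tran, V.~B.~Mai, H.~Ta and T.~Dam (2026).
Graph-based stochastic Power-UCT: Monte-Carlo graph search with power mean estimation.
arXiv:2609.19956.

\end{thebibliography}

\appendix

\section{Value Estimation Error Analysis}\label{sec:proof}

Let $Z(s,a)$ be the sum of the immediate rewards received so far on the edge $(s,a)$, minus $N(s\circ a)\bar R(s,a)$. Let $e(s)=\tilde v(s)-N(s)v(s)$. After each simulation, $e$ vanishes on the leaves, and the backward update and \eqref{eq:v} give
\begin{equation}\label{eq:edge}
\tilde q(s,a)-N(s\circ a)q(s,a)=Z(s,a)+\gamma_se(s\circ a).
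\end{equation}
Sum over $a$, using $\sum_a\tilde q(s,a)=\tilde v(s)$, $\sum_aN(s\circ a)=N(s)$ and $q(s,a)=v(s)-\sigma_s\Delta(s,a)$. Iterating down to the leaves, we obtain
\begin{equation}\label{eq:identity}
e(s)=\sum_{(u,b)\in\cE(s)}w(s,u)\bigl(Z(u,b)-\sigma_u\Delta(u,b)N(u\circ b)\bigr).
\end{equation}

\subsection{Recursion}

The following lemma involves no probability.

\begin{lemma}[Visit counts]\label{lem:count}
There is a polynomial $P$, independent of $N$, with the following property. Let $L\ge0$, and consider a run in which, after each simulation,
\begin{equation}\label{eq:good}
|Z(s,a)|\le L\sqrt{N(s\circ a)}\qquad\text{for every edge }(s,a).
\end{equation}
Then, after each simulation, every suboptimal edge satisfies
\begin{equation}\label{eq:count}
N(s\circ a)\le P(L)+\frac{4\beta_s^2}{\Delta(s,a)^2}\sqrt{N(s)}.
\end{equation}
\end{lemma}

\begin{proof}
Working upward from the leaves, we find for each internal node $s$ a polynomial $P_s$ with nonnegative coefficients that works for the edges leaving $s$. Then $P=\sum_sP_s$ works for all edges. So fix $s$, and assume that $P_u$ has been found for every internal node $u$ strictly below $s$.

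Suppose that $N(s\circ a)=n\ge1$ after some simulation. All counts in the subtree of $s\circ a$ are then at most $n$. Hence $|Z(s,a)|\le L\sqrt n$, and each $(u,b)\in\cE(s\circ a)$ satisfies $|Z(u,b)|\le L\sqrt n$ and, if it is suboptimal,
\[
N(u\circ b)\le\Bigl(P_u(L)+\frac{4\beta_u^2}{\Delta(u,b)^2}\Bigr)\sqrt n.
\]
Insert these bounds into \eqref{eq:identity} at the node $s\circ a$, and then into \eqref{eq:edge}. As the tree is finite, we get
\begin{equation}\label{eq:accurate}
\Bigl|\frac{\tilde q(s,a)}{N(s\circ a)}-q(s,a)\Bigr|\le\frac{M}{\sqrt{N(s\circ a)}}
\qquad\text{for every tried action }a,
\end{equation}
where $M$ is a polynomial in $L$ whose coefficients are nonnegative and do not depend on the run or on $N$.

Now let $a$ have gap $\Delta>0$ at $s$. If $a$ has not been chosen, there is nothing to prove. Otherwise, say it was most recently chosen on the $t$-th visit to $s$, after $n$ earlier choices, so that
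\[
N(s\circ a)=n+1\le t\le N(s).
\]
If $n=0$ or $t<(M/\beta_s)^4$, then $N(s\circ a)\le1+(M/\beta_s)^4$. In the remaining case $\beta_st^{1/4}\ge M$, and every action had been tried before that visit, because the winning index was finite. By \eqref{eq:accurate}, applied after the preceding simulation, the index \eqref{eq:index} of an optimal action was at least $\sigma_sv(s)$. The index of $a$ was at most $\sigma_sv(s)-\Delta+2\beta_st^{1/4}/\sqrt n$. Since $a$ was chosen,
\[
n\le\frac{4\beta_s^2}{\Delta^2}\sqrt t\le\frac{4\beta_s^2}{\Delta^2}\sqrt{N(s)}.
\]
Thus $P_s=1+(M/\beta_s)^4$ works in all cases.
\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:main}}

After the last simulation, $e(s_0)=N(\tilde V(s_0)-v(s_0))$. We bound the gap terms and the noise terms of \eqref{eq:identity} separately. Here $\cO(\cdot)$ hides constants independent of $N$.

\paragraph{Gap terms.}
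We may draw an i.i.d.\ sequence of rewards for each edge in advance, and reveal the next entry whenever the edge is used. Then $Z(s,a)$ is always the centered sum of the first $N(s\circ a)\le N$ entries. Take $L=2\Rm\sqrt{\log N}$. By Hoeffding's inequality (Lemma \ref{lem:hoeffding}) and a union bound over the edges and the lengths $1,\dots,N$, hypothesis \eqref{eq:good} fails with probability at most $2|\cE(s_0)|/N$. No count exceeds $N$, so Lemma \ref{lem:count} and Jensen's inequality give, for every suboptimal edge,
\begin{equation}\label{eq:mean}
\EE N(s\circ a)\le P(L)+2|\cE(s_0)|+\frac{4\beta_s^2}{\Delta(s,a)^2}\sqrt{\EE N(s)}.
\end{equation}
The first two terms are polylogarithmic in $N$, hence $\cO(N^{1/4})$. In particular, each suboptimal edge is used $\cO(\sqrt N)$ times in expectation. A suboptimal edge $(s,a)\notin\cF$ lies below another suboptimal edge, so $\EE N(s)=\cO(\sqrt N)$, and \eqref{eq:mean} gives $\EE N(s\circ a)=\cO(N^{1/4})$. For the edges in $\cF$ we use \eqref{eq:mean} with $N(s)\le N$. Altogether,
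\begin{equation}\label{eq:gaps}
\EE\sum_{(s,a)\in\cE(s_0)}w(s_0,s)\Delta(s,a)N(s\circ a)\le\Gamma\sqrt N+\cO(N^{1/4}).
\end{equation}

\paragraph{Noise terms.}
The sum $\sum_{(s,a)}w(s_0,s)Z(s,a)$ consists of $2HN$ centered, discounted rewards. Listed in the order received, they are martingale differences, because each edge is chosen before its reward is revealed. For each $h=0,\dots,H-1$, exactly $2N$ of them carry the weight $\gamma^h$, and each of these has variance at most $\gamma^{2h}\Rm^2$. Martingale differences are orthogonal, so
\begin{equation}\label{eq:noise}
\EE\Bigl|\sum_{(s,a)\in\cE(s_0)}w(s_0,s)Z(s,a)\Bigr|
\le\Bigl(2N\Rm^2\sum_{h=0}^{H-1}\gamma^{2h}\Bigr)^{1/2}
\le\Rm\sqrt{\frac{2N}{1-\gamma^2}}.
\end{equation}
Adding \eqref{eq:gaps} and \eqref{eq:noise} and dividing by $N$ proves \eqref{eq:rate}.

\paragraph{Critic term.}
The functions $v$ and $\tilde V^\star$ obey the same recursion at internal nodes. Since $|\max f-\max g|\le\max|f-g|$,
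\[
|v(s)-\tilde V^\star(s)|\le\gamma_s\max_{a\in\tA}|v(s\circ a)-\tilde V^\star(s\circ a)|.
\]
Iterating over the $2H$ levels gives $|v(s_0)-\tilde V^\star(s_0)|\le\gamma^H\|\hat V-\tilde V^\star\|_\infty$. Together with \eqref{eq:rate}, this proves \eqref{eq:main}.\qed

\section{Pruning Analysis}\label{sec:prune}

\begin{proof}[Proof of Proposition \ref{prop:prune}]
We apply the comparison argument of \citet{guo} directly to $v$. The average of $|\cX|$ positive numbers lies between their maximum divided by $|\cX|$ and their maximum. Hence
\[
\max_{\cX}f-\frac{\log|\cX|}{\tau}\le\lse(f,\cX,\tau)\le\max_{\cX}f.
\]
Using the left inequality for $\cA$ and the right one for $\tA$, we find that at every state
\[
0\le\max_{a\in\cA}Q^\star(s,a)-\max_{a\in\tA}Q^\star(s,a)\le\delta:=\varepsilon_1(\tau)+\frac{\log|\cA|}{\tau}.
\]
Comparing \eqref{eq:bellman} with \eqref{eq:v} now gives, at each internal node,
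\[
|v(s)-V^\star(s)|\le\delta+\gamma_s\max_{a\in\tA}|v(s\circ a)-V^\star(s\circ a)|.
\]
On the leaves $|v-V^\star|\le\varepsilon_0$. Iterating yields
$|v(s_0)-V^\star(s_0)|\le2\delta\sum_{h=0}^{H-1}\gamma^h+\gamma^H\varepsilon_0$, which implies the claim.
\end{proof}

\section{Auxiliary Lemma}

\begin{lemma}[{\citealp[Theorem 2]{hoeffding}}]\label{lem:hoeffding}
Let $X_1,\dots,X_n$ be independent random variables with values in $[-R,R]$, where $R>0$. For every $L\ge0$,
\[
\PP\Bigl(\Bigl|\sum_{i=1}^n(X_i-\EE X_i)\Bigr|>L\sqrt n\Bigr)\le2\exp\Bigl(-\frac{L^2}{2R^2}\Bigr).
\]
\end{lemma}

\end{document}
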